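# The Exact Uniform Error of Local Linear Regression for Time Series in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the uniform error of the Jackknife local linear estimators of a time-varying mean and its derivative, for locally stationary time series in an arbitrary separable Banach space. For the mean, this error equals a deterministic quantity up to a term of smaller order than $\sqrt{\log n/(nh)}$, where $h$ is the bandwidth. The quantity is computed from the long-run covariance and the law of the estimator at single time points. No geometric or entropy condition is required. In spaces of type 2, the result is a law of the logarithm with an explicit constant. The errors need $p>2$ moments and polynomially decaying dependence, and the resulting range of polynomial bandwidths cannot be enlarged. We also sharpen the linear expansion of Heinrichs (2025) and correct its part on the derivative.

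**Keywords:** Local linear regression, Functional time series, Local stationarity, Law of the logarithm

## 1 Introduction

Curves, images and other functional observations are often recorded over periods in which their mean drifts. Procedures that search a whole record for outliers or changes require an estimate of this mean that is accurate at all times simultaneously. The appropriate norm depends on the application, and natural choices such as the supremum norm do not come from an inner product.

We therefore work in a real separable Banach space $(V,\|\cdot\|)$ and observe
$$X_i=\mu\big(\tfrac in\big)+\varepsilon_i,\qquad i=1,\dots,n,$$
with a smooth mean $\mu:[0,1]\to V$ and centered errors, which may depend on $n$. Heinrichs (2025, Theorem 3) proved that the error of the Jackknife local linear estimator with bandwidth $h$ is a kernel average of the $\varepsilon_i$, up to a uniform remainder $\mathcal O(h^3)+\mathcal O_{\mathbb P}\big((nh)^{-1}h^{-1/p}\big)$. That theorem does not bound the kernel average, so the size of the error remains open.

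Much is known for real-valued data. Einmahl and Mason (2000) found exact constants for the uniform error of kernel estimators under independence. Wu and Zhao (2007) and Bücher et al. (2021) approximated the law of the maximal deviation of the Jackknife estimator for time series. Recent uniform rates for dependent data in fixed designs are due to Matsuoka and Torrent (2026).

In infinite dimensions, de Acosta and Kuelbs (1983) proved limit theorems for moving averages of independent vectors, and Kurisu (2021) obtained pointwise results for locally stationary series in $L^2$. Dette and Wu (2021) and Bastian and Dette (2025) developed simultaneous inference for random functions with regular sample paths. Heinrichs and Rodríguez (2026) proved a functional central limit theorem for partial sums in spaces with a Schauder basis, under a bracketing entropy condition and stronger conditions on the dependence than ours.

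Our main result, Theorem 5, identifies the uniform error in every separable Banach space. It also covers errors for which no central limit theorem holds. It locates the error up to a negligible term and is not a distributional approximation. Section 2 contains the results. Section 3 evaluates them in concrete spaces and shows that the bandwidth condition is sharp. The proofs are given in Section 4.

## 2 Methodology

Let $h=h_n\to0$ and $N=nh\to\infty$, and put $I_n=[h,1-h]$ and $u_i=(i-nt)/N$. For a random vector $U$, write $\|U\|_p=(\mathbb E\|U\|^p)^{1/p}$. With
$$S_\ell(t)=\frac1N\sum_{i=1}^nu_i^\ell K(u_i),\qquad R_\ell(t)=\frac1N\sum_{i=1}^nu_i^\ell K(u_i)X_i,$$
the local linear estimators are
$$\hat\mu_h=\frac{S_2R_0-S_1R_1}{S_0S_2-S_1^2},\qquad \widehat{D\mu}_h=\frac1h\,\frac{S_0R_1-S_1R_0}{S_0S_2-S_1^2}.$$
Their Jackknife versions (Schucany and Sommers, 1977; Heinrichs, 2025) are
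$$\tilde\mu_n=2\hat\mu_{h/\sqrt2}-\hat\mu_h,\qquad \widetilde{D\mu}_n=\frac{\sqrt2\,\widehat{D\mu}_{h/\sqrt2}-\widehat{D\mu}_h}{\sqrt2-1}.$$
We treat both at once. Fix $\nu\in\{0,1\}$ and let
$$\Delta_0=\tilde\mu_n-\mu,\qquad \Delta_1=h\big(\widetilde{D\mu}_n-D\mu\big).$$
With $\kappa_2=\int x^2K(x)\,dx$, the associated kernels are
$$K_0(x)=2\sqrt2K(\sqrt2x)-K(x),\qquad K_1(x)=\frac{x\big(4K(\sqrt2x)-K(x)\big)}{\kappa_2(\sqrt2-1)}.$$

**Assumption 1**

1. The kernel $K$ is a symmetric probability density, Lipschitz continuous on $\mathbb R$ and supported in $[-1,1]$. For an integer $r\ge1$, its $r$-th distributional derivative is a finite signed measure.
2. The mean $\mu$ has a Lipschitz continuous second Fréchet derivative.
3. For some $p\ge1$, $\sup_{n,i}\|\varepsilon_i\|_p<\infty$.

Assumption 1 allows $\varepsilon_1=\dots=\varepsilon_n$, so it cannot give consistency on its own. We restrict the dependence as in Wu (2005). Let $(\eta_j)_{j\in\mathbb Z}$ be i.i.d. with values in a Polish space $\mathbb S$, and let $\mathcal F_i=(\eta_i,\eta_{i-1},\dots)$. For a function $U$ of these innovations, $U^{(j)}$ is obtained by replacing $\eta_j$ with an independent copy.

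**Assumption 2** Let $p>2$ and $0<\alpha\le\frac12-\frac1p$.

1. The errors have the form $\varepsilon_i=H_{i,n}(\mathcal F_i)$, and $\|\varepsilon_i-\varepsilon_i^{(i-k)}\|_p\le\delta(k)$ for all $i,n,k$, where
$$\Theta=\sum_{k\ge0}(k+1)^\alpha\delta(k)<\infty .$$
2. There are measurable maps $H(u,\cdot)$, $u\in[0,1]$, such that $u\mapsto H(u,\mathcal F_0)$ is continuous in $L^p$ and $\max_i\|\varepsilon_i-H(\frac in,\mathcal F_i)\|_p\to0$.
3. For some $c>0$, $h=\mathcal O(n^{-c})$. Moreover, $h^{-1/p}N^{-\alpha}=\mathcal O(\sqrt{\log n})$.

**Remark 3** Every Lipschitz kernel admits $r=1$, so Assumption 1 follows from the conditions of Heinrichs (2025). The Epanechnikov kernel admits $r=2$, and the quartic kernel used in that paper admits $r=3$. Assumption 2(2) is local stationarity without any rate. For $h=n^{-\gamma}$, Assumption 2(3) means $0<\gamma\le\alpha p/(1+\alpha p)$.

The space $V$ has *type* $q\in[1,2]$ with constant $c_q$ if $\|\sum_j\varsigma_jx_j\|_q\le c_q(\sum_j\|x_j\|^q)^{1/q}$ for all finite sequences $(x_j)$ in $V$ and independent random signs $\varsigma_j$. Every space has type 1, and $L^q$ has type $\min\{q,2\}$ for $1\le q<\infty$. Put
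$$v_n=N^{-1/2}\big(\sqrt{\log n}+h^{-1/p}N^{-\alpha}\big).$$

**Theorem 4** Let Assumption 1 hold, and let
$$\mathrm{Rem}_n=\sup_{t\in I_n}\Big\|\Delta_\nu(t)-\frac1N\sum_{i=1}^nK_\nu(u_i)\varepsilon_i\Big\|.$$

1. We have $\|\mathrm{Rem}_n\|_p=\mathcal O(h^3+N^{-r}h^{-1/p})$.
2. Under Assumption 2(1),
$$\mathbb E\sup_{t\in I_n}\|\Delta_\nu(t)\|\le\sup_{t\in I_n}\mathbb E\|\Delta_\nu(t)\|+\mathcal O(v_n).$$
3. If in addition $V$ has type $q$, then $\sup_{t\in I_n}\mathbb E\|\Delta_\nu(t)\|=\mathcal O(h^3+N^{1/q-1})$ and
$$\mathbb E\,\mathrm{Rem}_n=\mathcal O\big(h^3+N^{-r}(h^2+N^{1/q-1}+v_n)\big).$$

To state the main result, we describe the long-run covariance by a set. Letting $i/n\to u$ shows that $H(u,\cdot)$ is centered and has dependence coefficients at most $\delta(k)$. Hence the $k$-th term of
$$M(u)=\sum_{k\ge0}\big(\mathbb E[H(u,\mathcal F_k)\mid\mathcal F_0]-\mathbb E[H(u,\mathcal F_k)\mid\mathcal F_{-1}]\big)$$
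has $L^p$-norm at most $\delta(k)$, and $M$ is continuous in $L^p$. Define the ellipsoids
$$\mathcal E_u=\{\mathbb E[\zeta M(u)]:\zeta\text{ real-valued},\ \mathbb E\zeta^2\le1\}.$$
They are convex, symmetric and weakly compact. Approximating $M(u)$ by simple random vectors shows that they are compact. The Hausdorff distance of $\mathcal E_u$ and $\mathcal E_{u'}$ is at most $\|M(u)-M(u')\|_2$, so
$$\Gamma=\{(u,x):u\in[0,1],\ x\in\mathcal E_u\}$$
is compact too. Here $[0,1]\times V$ carries the metric $|u-u'|+\|x-x'\|$. By orthogonality of martingale differences, for $f\in V^*$,
$$\max_{x\in\mathcal E_u}f(x)^2=\mathbb Ef(M(u))^2=\sum_{k\in\mathbb Z}\mathrm{Cov}\big(f(H(u,\mathcal F_0)),f(H(u,\mathcal F_k))\big).\tag{1}$$
Thus $\mathcal E_u$ depends only on the long-run covariance at time $u$. Let $\sigma=\max\{\|x\|:(u,x)\in\Gamma\}$.

Finally, let $\mathcal T_n$ be the family of non-empty sets $T\subset I_n$ whose points are at least $h$ apart. Such sets have $|T|\le1/h$. Put
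$$a_n(m)=\|K_\nu\|_{L^2}\sqrt{\frac{2\log m}{N}},\qquad a_n=a_n(1/h).$$

**Theorem 5** Let $V$ be any separable Banach space, and let Assumptions 1 and 2 hold. Then
$$\mathbb E\,\Big|\sup_{t\in I_n}\|\Delta_\nu(t)\|-\Lambda_n\Big|=o(a_n),\qquad\text{where}\quad\Lambda_n=\sup_{T\in\mathcal T_n}\ \min_{t\in T}\ \max_{x\in\mathcal E_t}\ \mathbb E\big\|\Delta_\nu(t)+a_n(|T|)\,x\big\|.$$
The same holds if the norm is replaced in both places by $\psi_n(t,\cdot)$, for arbitrary 1-Lipschitz functions $\psi_n:[0,1]\times V\to\mathbb R$.

The idea behind the formula is that, among $|T|$ separated time points, some error will be shifted from its typical position by any prescribed element of $a_n(|T|)\mathcal E_t$. When the pointwise error is negligible, the formula reduces to a constant.

**Corollary 6** Let Assumptions 1 and 2 hold, and let $nh^7=o(\log n)$. The following are equivalent:

(a) $\sup_{t\in I_n}\mathbb E\|\Delta_\nu(t)\|=o(a_n)$.

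(b) The graph $\Gamma_n=\{(t,\Delta_\nu(t)/a_n):t\in I_n\}$ converges to $\Gamma$ in Hausdorff distance, in probability.

They hold whenever $V$ has type 2. For $\nu=0$ and $\nu=1$, respectively, they imply that, in $L^1$,
$$\sqrt{\frac{nh}{2\log(1/h)}}\ \sup_{t\in I_n}\|\tilde\mu_n(t)-\mu(t)\|\to\sigma\|K_0\|_{L^2},$$
$$\sqrt{\frac{nh^3}{2\log(1/h)}}\ \sup_{t\in I_n}\|\widetilde{D\mu}_n(t)-D\mu(t)\|\to\sigma\|K_1\|_{L^2}.$$

**Remark 7** For $\nu=0$ and $r=1$, Theorem 4(1) is the expansion of Heinrichs (2025). For the quartic kernel, it reduces the stochastic remainder by the factor $(nh)^{-2}$.

For the derivative, that paper has $2\sqrt2$ where $K_1$ has $4$. The change is necessary. Take i.i.d. standard normal errors, $p=2$ and $h=n^{-1/5}$. The two linear terms for $\widetilde{D\mu}_n(\frac12)$ then differ by a normal variable with standard deviation of exact order $n^{-1/5}$, whereas both remainders would be $\mathcal O_{\mathbb P}(n^{-2/5})$.

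## 3 Examples and Sharpness

### 3.1 Function and Sequence Spaces

*Spaces of type 2.* Let $p\ge7/3$, $\alpha=1/(6p)$ and $h\asymp(\log n/n)^{1/7}$. Theorem 4 gives the uniform rates $(\log n/n)^{3/7}$ for $\mu$ and $(\log n/n)^{2/7}$ for $D\mu$. These are the optimal rates for real-valued Gaussian regression (Stone, 1982). In a Hilbert space, (1) shows that $\sigma^2$ is the largest eigenvalue of the long-run covariance operator, maximized over time.

*Continuous functions.* In $C([0,1])$, $\sigma^2$ is the largest long-run variance of a point evaluation. Let $nh^7=o(\log n)$. Condition (a) holds if the errors satisfy Assumptions 1(3) and 2(1) in a space of type 2 that embeds continuously into $C([0,1])$, by (6) below. One such space is the Sobolev space $W^{1/3,4}([0,1])$, which carries Brownian motion. Corollary 6 thus applies to i.i.d. Brownian motions with $\sigma=1$, and to i.i.d. Brownian bridges with $\sigma=1/2$.

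*Sequence spaces.* Here both ingredients of $\Lambda_n$ can matter. Suppose that Assumptions 1 and 2 hold with stationary errors $\varepsilon_i=H(\mathcal F_i)$, so that $\mathcal E_t=\mathcal E$. Let $nh^7=o(\log n)$ and $m_n=\sup_t\mathbb E\|\Delta_\nu(t)\|$. Then, up to $o(a_n)$ in $L^1$,
$$\sup_{t\in I_n}\|\Delta_\nu(t)\|=\begin{cases}(m_n^q+\sigma^qa_n^q)^{1/q},&V=\ell^q,\ 1\le q<\infty,\\ \max\{m_n,\sigma a_n\},&V=c_0.\end{cases}$$

Indeed, the bias is $o(a_n)$ by Proposition 9, and the law of the centered error is $1/n$-periodic in $t$. The sets $T=I_n\cap(t+\lceil N\rceil\mathbb Z/n)$ have $|T|\asymp1/h$, so
$$\Lambda_n=\sup_t\max_{x\in\mathcal E}\mathbb E\|\Delta_\nu(t)+a_nx\|+o(a_n).$$
By (6), each fixed coordinate of $\Delta_\nu(t)$ is $o(a_n)$ in $L^1$, and so is $\|\Delta_\nu(t)\|-\mathbb E\|\Delta_\nu(t)\|$, uniformly in $t$. The elements of the compact set $\mathcal E$ have uniformly small tails. Hence $\Delta_\nu(t)$ and $a_nx$ can be given disjoint supports at a cost of $o(a_n)$, which proves the claim.

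The term $m_n$ can dominate. In $\ell^1$, let the errors be i.i.d. and equal to the $k$-th unit vector, with a random sign, with probability $\pi_k\propto k^{-3/2}$. For $k\ge N^{2/3}$, the event that $k$ occurs exactly once in the smoothing window contributes at least a constant multiple of $\pi_k$ to the mean norm of the centered error. Thus $m_n\ge cN^{-1/3}$.

### 3.2 The Bandwidth Condition

**Proposition 8** Let $V=\mathbb R$, $\mu=0$, $\nu=0$, $p>2$ and $0<\alpha\le\frac12-\frac1p$. Consider either of the following cases.

1. $h=n^{-\gamma}$ with $\alpha p/(1+\alpha p)<\gamma<1$.
2. $\alpha=\frac12-\frac1p$, and $h=\mathcal O(n^{-c})$ is any bandwidth that violates the second condition in Assumption 2(3).

Then there are stationary errors satisfying Assumptions 1(3), 2(1) and 2(2) such that
$$\Lambda_n=\mathcal O(a_n)\qquad\text{and}\qquad\limsup_{n\to\infty} a_n^{-1}\,\mathbb E\sup_{t\in I_n}|\Delta_0(t)|=\infty.$$
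In the second case, the errors can be chosen i.i.d.

## 4 Proofs

We first collect some standard facts and then prove four auxiliary propositions. Throughout, $L=\log(1/h)$, $\delta(k)=0$ for $k<0$, and $n$ is sufficiently large.

For a real-valued function $U\in L^p$ of the innovations and $p\ge2$, the square function inequality of Burkholder (1973) and Minkowski's inequality give
$$\|U-\mathbb EU\|_p\le C_1\Big(\sum_j\|U-U^{(j)}\|_p^2\Big)^{1/2},\tag{2}$$
where $C_1$ depends only on $p$.

Ivanisvili, van Handel and Volberg (2020) proved the following for maps $f$ from $\{\pm1\}^k$ into a space of type $q$. If $\varsigma$ is uniform and $\varsigma^j$ is $\varsigma$ with the $j$-th sign flipped, then
$$\mathbb E\|f(\varsigma)-f(-\varsigma)\|^q\le(\pi c_q/\sqrt2)^q\sum_j\mathbb E\|f(\varsigma)-f(\varsigma^j)\|^q.$$
Let $\varsigma_j$ choose between $\eta_j$ and its copy, integrate, and use Jensen's inequality. For $U$ with values in such a space, this gives
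$$\|U-\mathbb EU\|_q\le\frac{\pi c_q}{\sqrt2}\Big(\sum_j\|U-U^{(j)}\|_q^q\Big)^{1/q}.\tag{3}$$
Martingale convergence extends (3) to infinitely many innovations.

The martingale decomposition of $\varepsilon_i$ and Minkowski's inequality show that, for any finite index set $B$ and $q\ge1$,
$$\|\varepsilon_i\|_p\le\Theta,\qquad\Big(\sum_j\Big(\sum_{i\in B}\delta(i-j)\Big)^q\Big)^{1/q}\le|B|^{1/q}\Theta.\tag{4}$$

Fix successively finer finite partitions of $\mathbb S$ that generate its Borel sets. The *$m$-th discretization* of $U$ is its conditional expectation given the cells of the $m$-th partition that contain $\eta_j$, $|j|\le m$. It takes finitely many values and converges to $U$ in $L^p$. By Jensen's inequality, discretization does not increase $\|U-U^{(j)}\|_p$.

**Proposition 9** Under Assumption 1, $\Delta_\nu(t)=b(t)+Z(t)$ on $I_n$, where $Z(t)=\sum_iw_i(t)\varepsilon_i$ and $b$ and $w_i$ are deterministic. The weights satisfy
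$$|w_i(t)|\le\frac CN\mathbf 1\{|u_i|<1\},\qquad|w_i(t)-w_i(t')|\le\frac{C|t-t'|}{Nh}.\tag{5}$$
Let $g_1,\dots,g_4$ denote the functions $K(x)$, $xK(x)$, $K(\sqrt2x)$ and $xK(\sqrt2x)$. Then $Nw_i(t)-K_\nu(u_i)$ is a linear combination of the $g_l(u_i)$, with coefficients that do not depend on $i$ and are $\mathcal O(N^{-r})$ uniformly in $t$. Moreover, $\sup_t\|b(t)\|=\mathcal O(h^3+h^2N^{-r})$, and $b$ has Lipschitz constant $\mathcal O(1/h)=o(n)$.

**Proof** Let $g$ be continuous and supported in $[-1,1]$, and let $g^{(r)}$ be a finite measure. For $t\in I_n$, the sum $\sum_{i=1}^ng(u_i)$ equals the sum over $\mathbb Z$. By the Euler–Maclaurin formula,
$$\Big|\frac1N\sum_ig(u_i)-\int g\Big|=\frac{N^{-r}}{r!}\Big|\int\tilde B_r(Nx+nt)\,g^{(r)}(dx)\Big|=\mathcal O(N^{-r}),$$
where $\tilde B_r$ is the periodic Bernoulli polynomial. Hence $(S_0,S_1,S_2)=(1,0,\kappa_2)+\mathcal O(N^{-r})$ for both bandwidths. Each $S_\ell$ has Lipschitz constant $\mathcal O(1/h)$.

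Up to errors $\mathcal O(N^{-r})$ in the coefficients, the weights of $\hat\mu_h$, $\hat\mu_{h/\sqrt2}$, $h\widehat{D\mu}_h$ and $h\widehat{D\mu}_{h/\sqrt2}$ are therefore $N^{-1}$ times
$$K(u_i),\qquad\sqrt2K(\sqrt2u_i),\qquad\frac{u_iK(u_i)}{\kappa_2},\qquad\frac{2\sqrt2\,u_iK(\sqrt2u_i)}{\kappa_2}.$$
This proves the statements on $w_i$ and the Lipschitz bound for $b$.

The estimators are exact for affine $\mu$ and noiseless data. Taylor's formula thus gives
$$b(t)=\tfrac12h^2D^2\mu(t)\sum_iw_i(t)u_i^2+\mathcal O(h^3).$$
The sum is $\mathcal O(N^{-r})$, because $\int x^2K_\nu(x)\,dx=0$. ∎

In the next two propositions, $\delta(k)$ may be any bound on the dependence coefficients of the given variables, and the constants depend neither on these variables nor on $V$.

For real-valued sums, inequalities of the following kind, including the threshold $\frac12-\frac1p$, are due to Liu et al. (2013) and Wu and Wu (2016). Dedecker et al. (2019) and Doukhan and Fan (2024) treated Lipschitz functionals of contractive models. Our proof uses the entropy chain rule as in Marton (1996), together with a power entropy of the kind used by Boucheron et al. (2005).

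**Proposition 10** Let $\varepsilon_1,\dots,\varepsilon_m\in L^p$ satisfy Assumption 2(1). Let $F:V^m\to\mathbb R$ satisfy $|F(x)-F(y)|\le\sum_i\|x_i-y_i\|$, and put $U=F(\varepsilon_1,\dots,\varepsilon_m)$. Then, with $C=C(p,\alpha)$ and for all $x>0$,
$$\mathbb P(|U-\mathbb EU|>x)\le2\exp\Big(-\frac{x^2}{C\Theta^2m}\Big)+C\Big(\frac{\Theta m^{1/2-\alpha}}x\Big)^p.$$

**Proof** By appending zeros, we may assume $m=2^{\ell^*}$. By discretization, we may assume that $\mathbb S$ is finite and that only finitely many innovations occur. Write $H_i=H_{i,n}$ and $s=p/(p-1)$. We enlarge $C_1=C_1(p)$ so that it serves in (2) as well as in (A) and (B) below.

*Step 1: Entropies.* Let $B$ be a block of consecutive indices. A *density* is a function $\rho\ge0$ of $\eta_B=(\eta_j)_{j\in B}$ with $\mathbb E\rho=1$. Put $\mathrm{Ent}(\rho)=\mathbb E\rho\log\rho$ and $J(\rho)=\mathbb E\rho^s-1$.

The functions $x\log x-x+1$ and $x^s-1-s(x-1)$ are non-negative. The first is at least $(x-1)^2/4$ on $[0,2]$, and the second is at least a positive multiple of $(x-1)^s$ on $[2,\infty)$. Hence
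$$\|\rho-1\|_s\le C_1\big(\mathrm{Ent}(\rho)^{1/2}+J(\rho)^{1/s}\big).\tag{A}$$

Let $\rho_j=\mathbb E[\rho\mid\mathcal F_j]$. For a pseudometric $d$ on $\mathbb S^B$, define
$$\Xi_B(d,\rho)=\sum_{j\in B}\mathbb E\big[|\rho_j-\rho_{j-1}|\,d(\eta_B,\eta_B^{(j)})\big].$$
This expression is additive in $d$. If $|f(y)-f(z)|\le d(y,z)$ for all $y,z$, then
$$\mathbb E(\rho-1)f\le\Xi_B(d,\rho)\le C_1\|\rho-1\|_s\Big(\sum_{j\in B}\|d(\eta_B,\eta_B^{(j)})\|_p^2\Big)^{1/2}.\tag{B}$$
The first inequality holds because $\mathbb E(\rho_j-\rho_{j-1})f(\eta_B^{(j)})=0$. The second follows from the inequalities of Cauchy–Schwarz, Hölder, Burkholder and Minkowski.

Now split $B$ into an earlier block $B_1$ and a later block $B_2$. For $y\in\mathbb S^{B_1}$, let $\bar\rho(y)=\mathbb E\rho(y,\eta_{B_2})$ and $\rho^y=\rho(y,\cdot)/\bar\rho(y)$, with $\rho^y=1$ if $\bar\rho(y)=0$. Write $\mathbb E_y$ for integration over $y$ with respect to the law of $\eta_{B_1}$. Then
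$$\mathrm{Ent}(\rho)=\mathrm{Ent}(\bar\rho)+\mathbb E_y\bar\rho\,\mathrm{Ent}(\rho^y),\qquad J(\rho)=J(\bar\rho)+\mathbb E_y\bar\rho^sJ(\rho^y).$$
By Jensen's and Hölder's inequalities,
$$\begin{aligned}\mathrm{Ent}(\bar\rho)^{1/2}+\mathbb E_y\bar\rho\,\mathrm{Ent}(\rho^y)^{1/2}&\le2^{1/2}\,\mathrm{Ent}(\rho)^{1/2},\\ J(\bar\rho)^{1/s}+\mathbb E_y\bar\rho\,J(\rho^y)^{1/s}&\le2^{1/p}J(\rho)^{1/s}.\end{aligned}\tag{C}$$

*Step 2: The excess of a block.* Let $B\subset\{1,\dots,m\}$ be a dyadic block of length $2^\ell$, and let $\omega$ denote the innovations before $B$. Put
$$d_{B,\omega}(y,z)=\sum_{i\in B}\|H_i(\omega,y)-H_i(\omega,z)\|,\qquad y,z\in\mathbb S^B.$$
For $A,Q\ge0$, let $e_B^{A,Q}(\omega)$ be the smallest $e\ge0$ such that
$$\mathbb E(\rho-1)f\le A\,\mathrm{Ent}(\rho)^{1/2}+Q\,J(\rho)^{1/s}+e\|\rho-1\|_s+\Xi_B(d,\rho)\tag{D}$$
for all densities $\rho$, all pseudometrics $d$, and all $f$ that are 1-Lipschitz for $d_{B,\omega}+d$. It is finite by (B).

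We claim that
$$|e_B^{A,Q}(\omega)-e_B^{A,Q}(\omega')|\le\|G(\eta_B)\|_p,\qquad G(y)=\sum_{i\in B}\|H_i(\omega,y)-H_i(\omega',y)\|.$$
To see this, let $f$ be 1-Lipschitz for $d_{B,\omega}+d$, and set
$$\tilde f(y)=\min_z\Big\{f(z)+\sum_{i\in B}\|H_i(\omega',y)-H_i(\omega,z)\|+d(y,z)\Big\}.$$
Then $\tilde f$ is 1-Lipschitz for $d_{B,\omega'}+d$. The choice $z=y$ gives $\tilde f\le f+G$, and the triangle inequality gives $\tilde f\ge f-G$. Apply (D) at $\omega'$ to $\tilde f$ and use Hölder's inequality. The claim follows by symmetry.

Let $\tau_\ell=\sum_k\delta(k)\min\{k+1,2^\ell\}^{1/2}$. At most $\min\{k,2^\ell\}$ indices $j$ before $B$ satisfy $j+k\in B$. Minkowski's inequality thus yields
$$\Big(\sum_{j<\min B}\Big(\sum_{i\in B}\delta(i-j)\Big)^2\Big)^{1/2}\le\tau_\ell.\tag{E}$$
By the claim, (2) and (E), we have $\|e_B^{A,Q}-\mathbb Ee_B^{A,Q}\|_p\le C_1\tau_\ell$ for all $A$ and $Q$. By (A), we have $e_B^{A+C_1\vartheta,\,Q+C_1\vartheta}\le(e_B^{A,Q}-\vartheta)_+$ for $\vartheta\ge0$. Therefore
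$$\mathbb Ee_B^{A,Q}\le\vartheta\quad\Longrightarrow\quad\big\|e_B^{A+C_1\vartheta,\,Q+C_1\vartheta}\big\|_p\le C_1\tau_\ell.\tag{F}$$

*Step 3: Induction over the block length.* Let $A_{-1}=Q_{-1}=0$ and
$$A_\ell=2^{1/2}A_{\ell-1}+4C_1^2\tau_\ell,\qquad Q_\ell=2^{1/p}Q_{\ell-1}+4C_1^2\tau_\ell.$$
For $|B|=2^\ell$, write $e_B=e_B^{A_\ell,Q_\ell}$. We show that $\|e_B\|_p\le C_1\tau_\ell$. For $\ell=0$, (B) gives $\mathbb Ee_B^{0,0}\le C_1\delta(0)\le4C_1\tau_0$, and (F) applies.

Let $\ell\ge1$, and let $B_1,B_2$ be the halves of $B$. Fix $\omega$ and $(\rho,d,f)$ as in (D). With $\bar f(y)=\mathbb Ef(y,\eta_{B_2})$,
$$\mathbb E(\rho-1)f=\mathbb E(\bar\rho-1)\bar f+\mathbb E_y\big[\bar\rho(y)\,\mathbb E(\rho^y-1)f(y,\cdot)\big].\tag{G}$$
The function $f(y,\cdot)$ is 1-Lipschitz for $d_{B_2,(\omega,y)}+d^y$, where $d^y=d((y,\cdot),(y,\cdot))$. The function $\bar f$ is 1-Lipschitz for $d_{B_1,\omega}+\bar d+d_\omega^+$, where
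$$\bar d(y,z)=\mathbb E\,d\big((y,\eta_{B_2}),(z,\eta_{B_2})\big),\qquad d^+_\omega(y,z)=\sum_{i\in B_2}\mathbb E\|H_i(\omega,y,\eta_{B_2})-H_i(\omega,z,\eta_{B_2})\|.$$
The definitions give
$$\Xi_{B_1}(\bar d,\bar\rho)+\mathbb E_y\bar\rho\,\Xi_{B_2}(d^y,\rho^y)=\Xi_B(d,\rho).$$
Moreover, $\|\bar\rho-1\|_s\le\|\rho-1\|_s$, and Hölder's inequality gives
$$\mathbb E_y\big[\bar\rho\,e_{B_2}(\omega,y)\|\rho^y-1\|_s\big]\le\|e_{B_2}(\omega,\cdot)\|_p\,\|\rho-\bar\rho\|_s\le2\|e_{B_2}(\omega,\cdot)\|_p\,\|\rho-1\|_s.$$

Apply (D) to both terms in (G), use (C), and bound $\Xi_{B_1}(d_\omega^+,\bar\rho)$ by (B). This proves (D) for $B$ with $A=2^{1/2}A_{\ell-1}$, $Q=2^{1/p}Q_{\ell-1}$ and
$$e=e_{B_1}(\omega)+2\|e_{B_2}(\omega,\cdot)\|_p+C_1\Big(\sum_{j\in B_1}\|d_\omega^+(\eta_{B_1},\eta_{B_1}^{(j)})\|_p^2\Big)^{1/2},$$
where the norms are taken for fixed $\omega$. By Jensen's inequality, the induction hypothesis and (E) for $B_2$, the mean of $e$ over $\omega$ is at most $4C_1\tau_{\ell-1}\le4C_1\tau_\ell$. Now (F) completes the induction.

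*Step 4: Conclusion.* Since $\tau_\ell\le\Theta2^{\ell(1/2-\alpha)}$, we have $A_{\ell^*}\le C\Theta\sqrt m$. Summing over $\ell$ separately for each $k$ gives
$$Q_{\ell^*}=4C_1^2m^{1/p}\sum_{\ell\le\ell^*}2^{-\ell/p}\tau_\ell\le Cm^{1/p}\sum_k\delta(k)\min\{k+1,m\}^{1/2-1/p}\le C\Theta m^{1/2-\alpha}.$$

Suppose that $P=\mathbb P(U-\mathbb EU>x)>0$, and let $\rho=\mathbf 1\{U-\mathbb EU>x\}/P$. Then $\mathrm{Ent}(\rho)=\log(1/P)$ and $J(\rho)^{1/s}\le\|\rho\|_s=P^{-1/p}$. Use (G) with $f=U$, with $B_1$ the non-positive indices and with $B_2=\{1,\dots,m\}$. The first term is at most $C_1\tau_{\ell^*}\|\rho\|_s$, by (2) and (E). The second is bounded by (D) with $d=0$, followed by (C) and Hölder's inequality. We obtain
$$x\le\mathbb E(\rho-1)U\le A_{\ell^*}\sqrt{\log(1/P)}+(Q_{\ell^*}+3C_1\tau_{\ell^*})P^{-1/p}.$$
One of the two summands is at least $x/2$, which bounds $P$ as claimed. The same argument applies to $-U$. ∎

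**Proposition 11** Let $Z(t)=\sum_iw_i(t)\varepsilon_i$, with any weights satisfying (5) and centered errors satisfying Assumption 2(1). Let $\psi_1,\dots,\psi_k$, $k\le n$, satisfy $|\psi_l(t,y)-\psi_l(t',y')|\le n|t-t'|+\|y-y'\|$. Then
$$\mathbb E\max_{l\le k}\sup_{t\in I_n}\big|\psi_l(t,Z(t))-\mathbb E\psi_l(t,Z(t))\big|\le C\Theta v_n+2/n,$$
where $C$ depends only on $p$, $\alpha$ and the constant in (5).

**Proof** By (4) and (5), restricting $t$ to a grid of mesh $n^{-2}$ costs at most $2/n+C\Theta N^{-2}$. Cover $I_n$ by at most $1/h$ intervals $W$ of length $h$. Let $U_W$ be the vector with entries $\psi_l(t,Z(t))$, for $l\le k$ and grid points $t\in W$. Put $F_W=\|U_W-\mathbb EU_W\|_{\ell^\infty}$.

The vector $U_W$ depends on at most $4N$ consecutive errors. As a function of each of them, it is $C/N$-Lipschitz with values in $\ell^\infty_d$, where $d\le2n^3$. This space has type 2 with constant at most $C\sqrt{\log n}$. Thus (3) and (4) give $\mathbb EF_W\le C\Theta\sqrt{\log n/N}$.

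The variable $F_W$ has the same Lipschitz property. Proposition 10, a union bound over $W$ and integration of the tail give
$$\mathbb E\max_W|F_W-\mathbb EF_W|\le\frac{C\Theta}N\big(\sqrt{N\log n}+h^{-1/p}N^{1/2-\alpha}\big)=C\Theta v_n.\qquad∎$$

The last auxiliary result treats errors of a simple form by the classical method of moderate deviations. For $T\in\mathcal T_n$, write $\beta(T)=a_n(|T|)/a_n\in[0,1]$, so that $|T|=h^{-\beta(T)^2}$.

**Proposition 12** Let Assumptions 1(1) and 2(3) hold. For fixed $m$, let $\xi_i=g(\frac in,\eta_i,\dots,\eta_{i-m})$. Assume that $g$ is bounded, takes values in a finite-dimensional subspace of $V$, is centered for each value of its first argument, and is uniformly Lipschitz in that argument. Let $\mathcal E_t'$ be the ellipsoids of $g$, and let $Y(t)=a_n^{-1}\sum_iw_i(t)\xi_i$, with the weights of Proposition 9. Then:

1. $\sup_t\mathbb E\|Y(t)\|\to0$ and $\mathbb E\sup_t\|Y(t)\|^2=\mathcal O(1)$.
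2. If $\beta\in(0,1]$ and $\mathcal U_n\subset I_n$ can be covered by at most $h^{-\beta^2}$ intervals of length $2h$, then $\sup_{t\in \mathcal U_n}\mathrm{dist}(Y(t),\beta\mathcal E_t')\to0$ in probability.
3. If $T_n\in\mathcal T_n$ and $x_{n,t}\in\mathcal E'_t$, then $\min_{t\in T_n}\|Y(t)-\beta(T_n)x_{n,t}\|\to0$ in probability.

**Proof** Identify the subspace with $\mathbb R^d$. Assumption 2(3) implies $L\asymp\log n$ and $L/N\to0$.

Split the indices into residue classes modulo $m+1$, and apply Hoeffding's inequality with (5). The coordinates of $Y(t)$ are then sub-Gaussian with variance proxy $\mathcal O(1/L)$. For $|t-t'|\le2h/L$, those of $Y(t)-Y(t')$ have variance proxy $\mathcal O(L^{-3})$. Also, $Y$ has Lipschitz constant $\mathcal O(n)$. A union bound over a grid of mesh $n^{-2}$ proves part 1 and shows that
$$\sup_{|t-t'|\le h/L}\|Y(t)-Y(t')\|\to0\quad\text{in probability}.\tag{H}$$

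Next let $t_n\in I_n$ converge to $u$, possibly along a subsequence. Let $\Sigma$ be the long-run covariance matrix of $g(u,\cdot)$. For $\lambda\in\mathbb R^d$, the variable $U=2L\lambda^\top Y(t_n)$ is a sum of $\mathcal O(N)$ centered, $m$-dependent terms of size $\mathcal O(\sqrt{L/N})$. Since $w_i=K_\nu(u_i)/N+\mathcal O(N^{-2})$ and $K_\nu$ is Lipschitz, a Riemann sum gives $\mathrm{Var}\,U=2L\lambda^\top\Sigma\lambda+o(L)$.

Split the indices into blocks of length $\lfloor(N/L)^{1/4}\rfloor$, separated by gaps of length $m$, and write $U=U_1+U_2$ accordingly. The $o(N)$ sums over the gaps are independent and of size $\mathcal O(\sqrt{L/N})$. Thus $\mathrm{Var}\,U_2=o(L)$ and $\log\mathbb Ee^{cU_2}=o(L)$ for every $c\in\mathbb R$. The sums over the blocks are independent and tend to zero uniformly, so
$$\log\mathbb Ee^{cU_1}=(1+o(1))\tfrac{c^2}2\mathrm{Var}\,U_1=c^2L\lambda^\top\Sigma\lambda+o(L).$$
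For $c>1$, Hölder's inequality gives
$$c\log\mathbb Ee^{U_1/c}-o(L)\le\log\mathbb Ee^U\le c^{-1}\log\mathbb Ee^{cU_1}+o(L).$$
Letting $c\downarrow1$, we find $(2L)^{-1}\log\mathbb Ee^U\to\lambda^\top\Sigma\lambda/2$.

This limit is finite and differentiable in $\lambda$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $Y(t_n)$ satisfies the large deviation principle with speed $2L$ and good rate function
$$\mathcal I(y)=\sup_\lambda\big(\lambda^\top y-\tfrac12\lambda^\top\Sigma\lambda\big).$$
By (1), $\{\mathcal I\le\beta^2/2\}=\beta\mathcal E'_u$.

For part 2, fix $\theta>0$. On the closed set $\{y:\mathrm{dist}(y,\beta\mathcal E_u')\ge\theta/2\}$, the infimum of $\mathcal I$ exceeds $\beta^2/2$. Applying this along convergent subsequences of nearly maximizing points gives
$$Lh^{-\beta^2}\sup_{t\in I_n}\mathbb P\big(\mathrm{dist}(Y(t),\beta\mathcal E_t')>\theta\big)\to0.$$
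The set $\mathcal U_n$ has an $h/L$-net with $\mathcal O(Lh^{-\beta^2})$ points. A union bound, (H) and the uniform continuity of $t\mapsto\mathcal E'_t$ prove part 2.

For part 3, it suffices to find in each subsequence a further one along which the claim holds. We may thus assume $\beta(T_n)\to\beta$. If $\beta=0$, the claim follows from part 1.

Let $\beta>0$ and $\theta>0$. Let $t_n\in T_n$ minimize $\mathbb P(\|Y(t)-\beta(T_n)x_{n,t}\|\le\theta)$, and call the minimum $P_n$. We may assume $(t_n,x_{n,t_n})\to(u,x)$ with $x\in\mathcal E'_u$. The open ball of radius $\theta/2$ around $\beta x$ contains $\beta'x$ for some $\beta'\in(0,\beta)$. Hence $P_n\ge h^{\beta'^2+o(1)}$. At every third point of $T_n$, the variables $Y(t)$ depend on disjoint sets of innovations. The probability that all of them miss their targets by more than $\theta$ is therefore at most $\exp(-P_n|T_n|/3)$, which tends to zero. ∎

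**Proof of Theorem 4** By Proposition 9 and Hölder's inequality,
$$\mathrm{Rem}_n\le C(h^3+h^2N^{-r})+CN^{-r}\Big(\frac1N\sum_{i=1}^n\|\varepsilon_i\|^p\Big)^{1/p},$$
which proves part 1. Part 2 is Proposition 11 with $\psi_1(t,y)=\|b(t)+y\|$.

By (3), (4) and (5), uniformly in $t$,
$$\mathbb E\|Z(t)\|=\mathcal O(N^{1/q-1})\ \text{ if $V$ has type $q$},\qquad\mathrm{Var}\|\Delta_\nu(t)\|=\mathcal O(1/N)\ \text{ for any $V$}.\tag{6}$$
This gives the first statement of part 3. The first bound in (6) and Proposition 11 also apply to the weights $g_l(u_i)/N$. Therefore
$$\mathbb E\sup_t\Big\|\frac1N\sum_ig_l(u_i)\varepsilon_i\Big\|=\mathcal O(N^{1/q-1}+v_n),$$
and Proposition 9 yields the second statement. ∎

**Proof of Theorem 5** Fix $\theta\in(0,1)$ with $1/\theta\in\mathbb N$. The constants $C$ below do not depend on $\theta$. Write $\psi=\psi_n$, and define the deterministic functions
$$\varphi_t(y)=a_n^{-1}\,\mathbb E\psi\big(t,\Delta_\nu(t)+a_ny\big),\qquad\Phi_t(\beta)=\max_{x\in\mathcal E_t}\varphi_t(\beta x).$$
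Then $\varphi_t$ is 1-Lipschitz, and $\Phi_t$ is non-decreasing and $\sigma$-Lipschitz on $[0,1]$. Moreover,
$$\lambda_n:=\Lambda_n/a_n=\sup_{T\in\mathcal T_n}\min_{t\in T}\Phi_t(\beta(T)).$$

*Step 1: Splitting the errors.* We condition on finite $\sigma$-fields, as is customary for the law of the iterated logarithm in Banach spaces (Ledoux and Talagrand, 1991). For $u\in\{0,\frac1m,\dots,1\}$, let $g(u,\eta_0,\dots,\eta_{-m})$ be the $m$-th discretization of $H(u,\mathcal F_0)$. Interpolate linearly in $u$. Then $g$ satisfies the conditions of Proposition 12, whose notation we use, and its dependence coefficients are at most $\delta(k)$.

Since $u\mapsto H(u,\mathcal F_0)$ is uniformly continuous with compact range in $L^p$,
$$\gamma_m=\tfrac1m+\sup_u\|g(u,\eta_0,\dots,\eta_{-m})-H(u,\mathcal F_0)\|_p\to0.$$
For large $n$, the dependence coefficients of $\varepsilon_i-\xi_i$ and of $H(u,\cdot)-g(u,\cdot)$ are at most $2\min\{\gamma_m,\delta(k)\}$. By dominated convergence, we can fix $m$ such that
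$$2\sum_k(k+1)^\alpha\min\{\gamma_m,\delta(k)\}\le\theta.$$
In particular, $\mathcal E_t$ and $\mathcal E'_t$ have Hausdorff distance at most $\theta$. With $Z'(t)=\sum_iw_i(t)(\varepsilon_i-\xi_i)$, we have
$$\Delta_\nu(t)=b(t)+Z'(t)+a_nY(t).$$

*Step 2: Averaging out $Z'$.* The term $Z'(t)$ need not be small, and it need not be independent of $Y(t)$. We use instead that Lipschitz functions of $Z'(t)$ are nearly deterministic, simultaneously for all $t$ and finitely many shifts.

Let $y_1,\dots,y_k$ be a $\theta$-net of the compact set $\bigcup_t\mathcal E_t'$, and put $\psi_l(t,z)=\psi(t,b(t)+z+a_ny_l)$. For all $t$ and $l$,
$$\big|a_n^{-1}\psi(t,\Delta_\nu(t))-\varphi_t(Y(t))\big|\le2\|Y(t)-y_l\|+a_n^{-1}\big|\psi_l(t,Z'(t))-\mathbb E\psi_l(t,Z'(t))\big|+\mathbb E\|Y(t)\|.$$
Choose $y_l$ nearest to $Y(t)$. Parts 1 and 2 of Proposition 12, with $\beta=1$, give $\mathbb E\sup_t\min_l\|Y(t)-y_l\|\le\theta+o(1)$, and the last term is uniformly $o(1)$. Proposition 11 applies to $Z'$ with $\theta$ in place of $\Theta$. Since $v_n=\mathcal O(a_n)$ by Assumption 2(3), we obtain
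$$\limsup_n\ \mathbb E\sup_{t\in I_n}\big|a_n^{-1}\psi(t,\Delta_\nu(t))-\varphi_t(Y(t))\big|\le C\theta.\tag{7}$$

It remains to compare $\sup_t\varphi_t(Y(t))$ with $\lambda_n$. These differ from $\sup_t\varphi_t(0)$ by at most $\sup_t\|Y(t)\|$ and $\sigma$, respectively. Their difference is therefore bounded in $L^2$, and it suffices to bound it by $C\theta$ with probability tending to one.

*Step 3: Lower bound.* Choose $T_n\in\mathcal T_n$ and $x_t\in\mathcal E_t$ such that $\varphi_t(\beta(T_n)x_t)\ge\lambda_n-\theta$ for all $t\in T_n$. Apply Proposition 12(3) to points of $\mathcal E_t'$ within distance $\theta$ of $x_t$. With probability tending to one, some $t\in T_n$ satisfies $\|Y(t)-\beta(T_n)x_t\|\le2\theta$. On this event,
$$\sup_t\varphi_t(Y(t))\ge\lambda_n-3\theta.$$

*Step 4: Upper bound.* For $\beta\in\{0,\theta,\dots,1-\theta\}$, let $\mathcal U_\beta=\{t\in I_n:\Phi_t(\beta)>\lambda_n\}$, and let $\mathcal U_1=I_n$. Since singletons belong to $\mathcal T_n$, the set $\mathcal U_0$ is empty.

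Let $0<\beta<1$. Every $T\in\mathcal T_n$ contained in $\mathcal U_\beta$ has $\beta(T)<\beta$, for otherwise $\min_{t\in T}\Phi_t(\beta(T))>\lambda_n$. A maximal such $T$ shows that $\mathcal U_\beta$ is covered by at most $h^{-\beta^2}$ intervals of length $2h$. This also holds for $\beta=1$. By Proposition 12(2), with probability tending to one,
$$\mathrm{dist}(Y(t),\beta\mathcal E_t)\le2\theta\qquad\text{for all }\beta\in\{\theta,2\theta,\dots,1\}\text{ and }t\in \mathcal U_\beta.$$
Given $t\in I_n$, take the smallest such $\beta$ with $t\in \mathcal U_\beta$. Then $t\notin \mathcal U_{\beta-\theta}$, and on the above event
$$\varphi_t(Y(t))\le\Phi_t(\beta)+2\theta\le\Phi_t(\beta-\theta)+(\sigma+2)\theta\le\lambda_n+(\sigma+2)\theta.$$

Together with (7), this gives $\limsup_n\mathbb E|a_n^{-1}\sup_t\psi(t,\Delta_\nu(t))-\lambda_n|\le C\theta$. Since $\theta$ can be arbitrarily small, the theorem follows. ∎

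**Proof of Corollary 6** The bias is $o(a_n)$. In spaces of type 2, (a) follows from (6).

Assume (a), and let $\chi$ be 1-Lipschitz on $[0,1]\times V$. For $\psi_n(t,y)=a_n\chi(t,y/a_n)$,
$$\Lambda_n/a_n=\sup_{T}\min_{t\in T}\max_{x\in\mathcal E_t}\chi(t,\beta(T)x)+o(1).$$
This tends to $\max_\Gamma\chi$. The upper bound holds since $\beta(T)\mathcal E_t\subset\mathcal E_t$. For the lower bound, let $(u,x)$ be a maximizer, and take a maximal $T\in\mathcal T_n$ in a small fixed neighborhood of $u$. Then $\beta(T)\to1$, and $t\mapsto\mathcal E_t$ is continuous.

By Theorem 5, $\max_{\Gamma_n}\chi\to\max_\Gamma\chi$ in $L^1$. The choice $\chi(t,y)=\|y\|$ gives the stated limits. The choices $\chi=\mathrm{dist}(\cdot,\Gamma)$ and $\chi=-\mathrm{dist}(\cdot,z)$, for $z$ in finite nets of $\Gamma$, give (b).

Assume (b), and let $\theta>0$. By compactness, there are finitely many $f_l$ in the unit ball of $V^*$ such that $\|x\|\le\max_lf_l(x)+\theta$ on $\bigcup_t\mathcal E_t$. With probability tending to one,
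$$\|\Delta_\nu(t)\|\le\max_lf_l(\Delta_\nu(t))+3\theta a_n\qquad\text{for all }t\in I_n.$$
By (6) in $\mathbb R$, $\sup_t\mathbb E|f_l(\Delta_\nu(t))|=o(a_n)$. Hence $\|\Delta_\nu(t_n)\|/a_n\to0$ in probability for every sequence $t_n\in I_n$. Its variance tends to zero by (6), so its mean does too. This is (a). ∎

**Proof of Proposition 8** Let the innovations be standard normal. The centered variables $H(\mathcal F_0)\in L^p$ with $\Theta<\infty$ form a Banach space with norm $\Theta$, computed from their exact dependence coefficients. The functions of $\eta_0$ alone form a closed subspace. For each $n$, the map $H\mapsto a_n^{-1}\mathbb E\sup_t|Z(t)|$ is a continuous seminorm. For fixed $H$, (6) gives $\Lambda_n=\mathcal O(a_n)$. By the uniform boundedness principle, it suffices to find maps $H_n$ with bounded $\Theta$ along which these seminorms are unbounded.

In the second case, let $\varepsilon_i$ be i.i.d., equal to $\pm n^{1/p}$ with probability $1/(2n)$ each and to zero otherwise. With probability bounded away from zero, exactly one of $\varepsilon_1,\dots,\varepsilon_n$ is non-zero, and its index $i$ lies in $[n/3,2n/3]$. Choosing $t$ such that $u_i$ maximizes $|K_0|$ gives $\mathbb E\sup_t|Z(t)|\ge cn^{1/p}/N$. After division by $a_n$, this is of order $h^{-1/p}N^{-\alpha}/\sqrt{\log n}$, which is unbounded.

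In the first case, let $m=\lceil N\log^3n\rceil$, $\lambda=\sqrt{2L}/p$ and
$$G_i=m^{-1/2}\sum_{k=0}^{m-1}\eta_{i-k},\qquad\varepsilon_i=c_n\big(e^{\lambda G_i}-e^{\lambda^2/2}\big).$$
Then $\delta(k)=0$ for $k\ge m$. For $k<m$, independence gives
$$\delta(k)\le Cc_n\lambda m^{-1/2}e^{p\lambda^2/2}=Cc_n\lambda m^{-1/2}h^{-1/p}.$$
Thus $\Theta\le1$ for some $c_n=h^{1/p}N^{-1/2-\alpha}n^{-o(1)}$.

There are $h^{-1+o(1)}$ multiples $j$ of $m$ with $j/n\in I_n$, and the corresponding $G_j$ are independent and standard normal. Their maximum, attained at $j^*$, is $(1+o_{\mathbb P}(1))\sqrt{2L}$. Hence $e^{\lambda G_{j^*}}=h^{-2/p+o_{\mathbb P}(1)}$, which dominates $e^{\lambda^2/2}=h^{-1/p^2}$. Also,
$$\lambda\max_{|i-j|\le N}|G_i-G_j|=\mathcal O_{\mathbb P}\big(\log n\,\sqrt{N/m}\big)=o_{\mathbb P}(1),$$
where $i,j\in\{1,\dots,n\}$. Since $\sum_iw_i=1$ and $\sum_i|w_i|\le C$, it follows that
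$$Z(j^*/n)=(1+o_{\mathbb P}(1))\,c_ne^{\lambda G_{j^*}}=h^{-1/p}N^{-1/2-\alpha}\,n^{o_{\mathbb P}(1)}.$$
Divided by $a_n$, this is $n^{\gamma/p-\alpha(1-\gamma)+o_{\mathbb P}(1)}$. It tends to infinity because $\gamma>\alpha p/(1+\alpha p)$. ∎
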